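# PRINCIPAL PROJECTIONS BEYOND THE SQUARE-ROOT BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ functional observations with independent Karhunen–Loève scores and polynomially decaying eigenvalues. The $k$-th eigenprojector given by principal component analysis (PCA) has a risk of order $k^2/n$. About $\sqrt n$ components can therefore be used, and for Gaussian data no method does better. We show that in this model the Gaussian law is the exception. If the $k$-th score has a nonzero cumulant of order $m\ge3$, the optimal risk for the $k$-th direction is $k/n$. Up to their ordering, the directions can be recovered at this rate for all $k\le cn$, and in polynomial time for $k\le n^{1/2+1/m-\epsilon}$. For $k\ge n^{1/2+1/m+\epsilon}$ we prove that, in the worst case, no polynomial estimator of degree $n^{\epsilon/4}$ is asymptotically better than zero.

Index Terms — Functional principal component analysis, Eigenprojectors, Minimax risk, Cumulants, Low-degree polynomials.

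AMS Classification: primary: 62H25, 62R10; secondary: 62C20, 68Q17.

## 1 Introduction

Functional PCA replaces a random curve by its first coordinates in the eigenbasis of the covariance operator. Any procedure built on it lets the number of coordinates grow with the sample size. One then needs to know how accurately the $k$-th direction can be estimated, and how large $k$ may be.

Let $\mathbf H$ be a real separable Hilbert space of infinite dimension. We observe independent copies $X_1,\dots,X_n$ of
$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,\eta_j\varphi_j ,\tag{1}$$
where $(\varphi_j)$ is an unknown orthonormal basis and the scores $\eta_j$ are independent, centered and of variance one. The covariance operator is $\Sigma=\sum_j\lambda_j\pi_j$ with $\pi_j=\varphi_j\otimes\varphi_j$, and $\mathbf P_k=\pi_1+\dots+\pi_k$. Hats denote the empirical covariance operator and its eigenelements. The typical spectrum is $\lambda_j=j^{-1-\alpha}$.

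The behaviour of $\widehat\pi_k$ for fixed $k$ is known since Dauxois, Pousse and Romain (1982). For growing $k$ the rate $k^2/n$ appears in Hall and Horowitz (2007). Mas and Ruymgaart (2015) work in model (1) with sub-Gaussian scores. For $k$ below $\sqrt n$ by logarithmic factors, they place the risk of $\widehat\pi_k$ between $ck^2/n$ and $Ck^2\log^2n/n$, whatever the law of the scores. Jirak and Wahl (2023) sharpened the upper bound. Wahl (2022) proved that for Gaussian data every estimator has a worst-case risk of at least $c\min(1,k^2/n)$. This rate now serves as the benchmark for fully observed curves, for instance in the minimax theory of Yan and Yao (2026).

Our purpose is to show that in the model of Mas and Ruymgaart this benchmark can be beaten for every non-Gaussian law of the scores. Up to logarithmic and $n^\epsilon$ factors in the last two lines, the picture is as follows.

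| | Gaussian scores | nonzero cumulant of order $m$ |
|---|---|---|
| risk for the $k$-th direction | $k^2/n$ | $k/n$ |
| number of recoverable directions | $n^{1/2}$ | $n$ |
| number recovered in polynomial time | $n^{1/2}$ | $n^{1/2+1/m}$ |

The last entry is $n^{3/4}$ for scores with nonzero excess kurtosis and $n^{5/6}$ for skewed scores. We prove that estimators of low degree cannot improve this exponent.

That non-Gaussianity identifies directions is the principle of independent component analysis (ICA, Comon (1994)). In dimension $d$, with well-conditioned mixing, Auddy and Yuan (2023) obtain the squared error $d/n$ and an efficient algorithm when $n\gtrsim d^2$. They also give evidence that this condition is needed. For a single non-Gaussian direction of order $m$ the corresponding sample size is $d^{m/2}$, see Dudeja and Hsu (2022). Functional ICA usually starts by projecting on the leading principal components (Virta et al. (2017)). To reach $\varphi_k$ in this way one needs $d\ge k$, so that for $m=4$ the known efficient methods stop at $k\approx\sqrt n$, exactly like PCA.

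The two methods go further together than either does alone. When $k\gg\sqrt n$, PCA no longer finds $\varphi_k$, but it confines it to the span of about $k^2/n$ consecutive empirical eigenvectors. Cumulants can then finish the work if $n\gg(k^2/n)^{m/2}$, that is if $k\ll n^{1/2+1/m}$. The main difficulty is that the data projected on such a window still mix infinitely many scores, with arbitrary cumulants. For the converse, we must hide an eigenvector among about $k^2/n$ others while keeping the spectrum exactly fixed.

Several of our tools are borrowed. The resolvent normalization of $\widehat\Sigma-\Sigma$ is that of Mas and Ruymgaart, and our final iteration is of the FastICA type (Hyvärinen (1999)). Products of tensor slices are used by Hopkins, Shi and Steurer (2015). Rounding by a truncated Gaussian contraction comes from Ma, Shi and Steurer (2016) and Schramm and Steurer (2017). For the low-degree framework we follow Kunisky, Wein and Bandeira (2019) and Schramm and Wein (2022).

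Section 2 gathers notation and classical inequalities. The results are stated in Section 3 and proved in Section 4.

## 2 Notations, cumulants and probabilistic tools

We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm of operators and tensors. We set $(u\otimes v)x=\langle v,x\rangle u$, and $\theta_j=\langle\theta,\varphi_j\rangle$ for $\theta\in\mathbf H$. For unit vectors the loss is
$$\ell(\psi,\varphi)=\|\psi\otimes\psi-\varphi\otimes\varphi\|_\infty^2=1-\langle\psi,\varphi\rangle^2 .$$
A *dictionary* $\mathcal D$ is a finite set of unit vectors computed from the sample, possibly with auxiliary randomness. We put $\ell(\mathcal D,\varphi)=\min_{\psi\in\mathcal D}\ell(\psi,\varphi)$, with value 1 if $\mathcal D$ is empty. Running times count inner products in $\mathbf H$, arithmetic operations, Gaussian draws and spectral decompositions of matrices of polynomial size.

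Fix $m\ge3$ and let $\kappa_j$ be the $m$-th cumulant of $\eta_j$. We use a formula of Good (1975). Let $\omega=e^{2\pi\iota/m}$ with $\iota^2=-1$. From $m$ independent copies of the scores form $\zeta_j=m^{-1/m}\sum_{l=1}^m\omega^l\eta_j^{(l)}$. The $\zeta_j$ are independent, and $\omega\zeta_j$ has the law of $\zeta_j$. Expanding $\log\mathbb Ee^{t\zeta_j}$ gives $\mathbb E\zeta_j^r=0$ for $0<r<m$ and $\mathbb E\zeta_j^m=\kappa_j$. Thus $m$ copies of a random vector $\sum_j\eta_ja_j$ yield one *complex observation* $Z=\sum_j\zeta_ja_j$, and
$$\mathbb EZ^{\otimes m}=\sum_j\kappa_j\,a_j^{\otimes m}.\tag{2}$$
Inner products are extended bilinearly to complex vectors.

We need four known inequalities. The first is Theorem 9 of Koltchinskii and Lounici (2017). Let $Y$ be a centered random element of $\mathbf H$ with trace-class covariance $\Gamma$. Suppose that the sub-Gaussian norm of each $\langle Y,x\rangle$ is at most a fixed multiple of its standard deviation. For $t\ge1$, the empirical covariance of $N$ copies satisfies, with probability at least $1-e^{-t}$,
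$$\|\widehat\Gamma-\Gamma\|_\infty\le C\big(\sqrt{\|\Gamma\|_\infty s}+s\big),\qquad s=(\operatorname{tr}\Gamma+t\|\Gamma\|_\infty)/N.\tag{3}$$

Next, let $g_i$ be independent standard Gaussian variables and let $M_i$ be $p\times p$ matrices with $\sum M_iM_i^*\preceq\tau I$ and $\sum M_i^*M_i\preceq\tau I$. Then (Tropp (2012))
$$\mathbb P\Big(\big\|\textstyle\sum_i g_iM_i\big\|_\infty\ge s\Big)\le2p\,e^{-s^2/(2\tau)}.\tag{4}$$

A polynomial $f$ of degree at most $D$ in Gaussian variables satisfies (Janson (1997), Chapter 5)
$$\|f\|_{L^q}\le(q-1)^{D/2}\|f\|_{L^2},\qquad q\ge2.\tag{5}$$

Finally, if $\mathrm{KL}$ is the Kullback–Leibler divergence, then for any function $G$ and event $\mathcal E$,
$$\mathbb E_PG\le\mathrm{KL}(P,Q)+\log\mathbb E_Qe^G,\qquad\text{hence}\qquad P(\mathcal E)\log\frac1{Q(\mathcal E)}\le\mathrm{KL}(P,Q)+\log2.\tag{6}$$

## 3 Main results

**Assumptions on $X$**

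We keep the assumptions of Mas and Ruymgaart. The scores in (1) are independent and, for some $b_0$,
$$\sup_j\mathbb E\eta_j^{2r}\le r!\,b_0^{\,r-1},\qquad r\ge1.\tag{7}$$
Hence $\sum_j\theta_j\eta_j$ has sub-Gaussian norm at most $C\|\theta\|$, and $\sup_j|\kappa_j|\le C$. We fix a level $\kappa>0$ and estimate those $\varphi_j$ for which $|\kappa_j|\ge\kappa$.

**Remark 1** *A law satisfying (7) is determined by its moments. If it is not Gaussian, it has a nonzero cumulant of some order $m\ge3$. The upper bounds below assume nothing about cumulants of other orders. The other scores may have arbitrary laws subject to (7), Gaussian or not.*

**Assumptions on the spectrum of $\Sigma$**

For some $0<\alpha\le\beta$,
$$(j/i)^{1+\alpha}\le\lambda_i/\lambda_j\le(j/i)^{1+\beta},\qquad i\le j.\tag{8}$$
This includes $\lambda_j=cj^{-1-\alpha}$.

Conditions (7) and (8) hold throughout, and $n\ge2$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,b_0,m,\kappa$, and on $\epsilon$ where it appears. Our estimators may depend on these parameters, but not on the eigenvalues or on the laws of the scores.

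### 3.1 Eigenprojectors

We begin with lower bounds.

**Proposition 2** *Let the scores have a common density $e^{-U}$, where $U$ has a bounded and continuous second derivative. Fix the eigenvalues and let $k\le n$. Every dictionary $\mathcal D$ with at most $2k$ elements and every unit-norm estimator $\psi$ satisfy*
$$\sup\mathbb E\,\ell(\mathcal D,\varphi_k)\ge c\,\frac kn,\qquad\sup\mathbb E\,\ell(\psi,\varphi_k)\ge c\Big(\frac kn+e^{-Cn/k^2}\Big).$$
*The suprema are over orthonormal bases, and the constants also depend on $U$.*

Mixtures of two Gaussian laws with equal variances give examples with $m=3$ and $m=4$. The lower bound is attained.

**Theorem 3** *There is an estimator $\widetilde\pi_k=\widetilde\varphi_k\otimes\widetilde\varphi_k$, obtained from one PCA and $O(\log n)$ fixed-point steps, such that*
$$\mathbb E\|\widetilde\pi_k-\pi_k\|_\infty^2\le C\,\frac kn$$
*whenever $|\kappa_k|\ge\kappa$ and $k^2\log n\le cn$.*

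**Corollary 4** *Suppose that $|\kappa_j|\ge\kappa$ for all $j\le k$ and that $k^2\log n\le cn$. The projector $\widetilde{\mathbf P}_k$ on the span of $\widetilde\varphi_1,\dots,\widetilde\varphi_k$ satisfies $\mathbb E\|\widetilde{\mathbf P}_k-\mathbf P_k\|_2^2\le Ck^2/n$.*

**Remark 5** *The empirical eigenprojector therefore loses a factor $k$. Corollary 4 also beats the Gaussian lower bound $ck^2\log k/n$ of Wahl (2022). The range in Theorem 3 is optimal up to a constant, since $e^{-Cn/k^2}\gg k/n$ when $k=o(n)$ and $k^2\log n/n$ is large. This second term only reflects the difficulty of deciding which of two neighbouring directions has the larger variance. It does not prevent us from finding the directions themselves.*

### 3.2 Components of order larger than $\sqrt n$

We now ask for the directions without their labels. For Gaussian data this does not help.

**Proposition 6** *Let the scores be Gaussian, fix the eigenvalues and let $\sqrt n\le k\le n$. For every dictionary with at most $2n$ elements there is a basis for which*
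$$\mathbb E\,\ell(\mathcal D,\varphi_k)\ge1-C\,\frac{\sqrt n\,\log^2n}{k}.$$

The next two theorems are our main results.

**Theorem 7** *(a) For $k\le cn$ there is a dictionary $\mathcal D_k$, with at most $2k$ elements, having the following property. On an event $\mathcal A$ of probability at least $1-C/n$ it can be indexed as $\{\psi_j:j\in\mathcal J\}$, where*
$$\{j\in[k/2,k]:|\kappa_j|\ge\kappa\}\subset\mathcal J\subset\{j\in(k/4,2k]:|\kappa_j|\ge\kappa/4\},$$
*and $\mathbb E\big[\ell(\psi_j,\varphi_j)\mathbf 1_{\mathcal A}\mathbf 1_{\{j\in\mathcal J\}}\big]\le Ck/n$ for every $j$. In particular,*
$$\mathbb E\,\ell(\mathcal D_k,\varphi_j)\le C\,\frac kn\qquad\text{if }k/2\le j\le k\text{ and }|\kappa_j|\ge\kappa.$$

*(b) Let $0<\epsilon<1/m$. If $k\le n^{1/2+1/m-\epsilon}$, such a dictionary can be computed in time $n^C$.*

**Remark 8** *With high probability the dictionary has no spurious or repeated element. Suppose that $|\kappa_j|\ge\kappa$ for all $j$, and let $K$ be a power of 2 in the range of the theorem. The union of $\mathcal D_1,\mathcal D_2,\mathcal D_4,\dots,\mathcal D_K$ has at most $4K$ elements and estimates each $\varphi_j$, $j\le K$, with risk $Cj/n$. The exponent $C$ in (b) is large, and we make no claim of practicality for this part.*

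A *polynomial estimator of degree $D$* is a polynomial of total degree at most $D$ in finitely many variables $\langle X_i,x\rangle$, with deterministic Hilbert–Schmidt operators as coefficients.

**Theorem 9** *Fix the eigenvalues. Let $k\le n$, $w=\lfloor kn^{1/m-1/2}\rfloor$, and let the integer $D\ge1$ satisfy*
$$D^3\log n\le c\,\frac{k}{n^{1/2+1/m}}.$$
*Suppose that the cumulants of $\eta_k$ of orders $3,\dots,m-1$ vanish and that $\eta_i$ is Gaussian for $0<|i-k|\le w$. There is a finite family of orthonormal bases such that, when the basis is drawn uniformly from it, every polynomial estimator $F$ of degree $D$ satisfies*
$$\mathbb E\|F-\pi_k\|_2^2\ge1-Cn^{-2/m}.$$
*The coefficients of $F$ may depend on the family, the eigenvalues and the laws of the scores.*

The estimator $F=0$ has risk 1. Yet if $k\le cn$, $|\kappa_k|\ge\kappa$ and all other scores are Gaussian, Theorem 7(a) returns a single vector with high probability and has risk $Ck/n$. Laws meeting both sets of conditions exist for every $m$, with suitable $b_0$ and $\kappa$: add to the Gaussian density a small multiple of the Legendre polynomial of degree $m$ on $[-1,1]$.

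**Remark 10** *Theorem 9 relies on no conjecture, but it has two limitations. First, it concerns polynomial estimators. Such bounds are standard evidence of computational hardness, not a proof of it, and lattice methods circumvent them for some discrete laws (Zadik et al. (2022)). Second, it is a worst-case statement over the class $\{|\kappa_k|\ge\kappa\}$ on which Theorem 7 holds. We do not prove hardness when all scores share one non-Gaussian law.*

## 4 Mathematical derivations

For the upper bounds we may assume that $n$ is large. The sample is cut into four parts of size $\lfloor n/4\rfloor$. They serve in turn for PCA, for producing candidates, for screening them and for a final iteration. From now on hats refer to the first part.

We write $O(x)$ for a scalar, vector or operator of norm at most $Cx$. Three small constants $\gamma\gg\gamma_1\gg\gamma_2$ are fixed in this order, and the constants in $O(\cdot)$ do not depend on them. We often use
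$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}.\tag{9}$$

### 4.1 Proof of Theorem 3

Let $V$ be the range of $\widehat{\mathbf P}_{4k}$ and set
$$W=\sum_{i\le4k}\widehat\lambda_i^{-1/2}\widehat\pi_i,\qquad B=W\Sigma^{1/2},\qquad b_j=B\varphi_j.$$
If $\widehat\lambda_{4k}=0$ the estimators are defined arbitrarily. A whitened observation is $WX=\sum_j\eta_jb_j\in V$. Put $\mathbf P=\mathbf P_{2k}$, $S=\Sigma+\lambda_kI$ and $\Delta=\|S^{-1/2}(\widehat\Sigma-\Sigma)S^{-1/2}\|_\infty$.

**Lemma 11** *For $k\le cn$ we have $\mathbb E\Delta^2\le Ck/n$ and $\mathbb P(\Delta>\gamma_2)\le e^{-cn}$. If $\Delta\le\gamma_2$, then $\widehat\lambda_j=\lambda_j(1+O(\Delta))$ for $j\le4k+1$, $\|W\|_\infty\le C\lambda_k^{-1/2}$, and*
$$BB^*=\widehat{\mathbf P}_{4k}+O(\Delta),\qquad B^*B\mathbf P=\mathbf P+O(\Delta),\qquad\sqrt{\lambda_k}\,(WB-\Sigma^{-1/2})\mathbf P=O(\Delta).\tag{10}$$

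**Proof of Lemma 11:** By (8), the covariance of $S^{-1/2}X$ has norm at most 1 and trace at most $k(1+1/\alpha)$. The first two claims follow from (3).

We have $\Sigma-\Delta S\preceq\widehat\Sigma\preceq\Sigma+\Delta S$. The min-max principle gives $|\widehat\lambda_j-\lambda_j|\le\Delta(\lambda_j+\lambda_k)$, and $\lambda_k\le C\lambda_j$ for $j\le4k+1$. Let $Q=I-\widehat{\mathbf P}_{4k}$. From $S\preceq2(\widehat\Sigma+\lambda_kI)$ and (8) we get
$$\|S^{1/2}W\|_\infty\le C,\quad\|S^{1/2}Q\|_\infty\le C\lambda_k^{1/2},\quad\|S^{1/2}\Sigma^{-1/2}\mathbf P\|_\infty\le C,\quad\|\Sigma^{-1/2}\mathbf P\|_\infty\le C\lambda_k^{-1/2}.$$
This bounds $W$ and gives $BB^*-\widehat{\mathbf P}_{4k}=W(\Sigma-\widehat\Sigma)W=O(\Delta)$. Next,
$$Q\mathbf P=(Q\widehat\Sigma)(Q\mathbf P)(\Sigma^{-1}\mathbf P)+Q(\Sigma-\widehat\Sigma)\Sigma^{-1}\mathbf P.$$
The last term is $O(\Delta)$ and $\widehat\lambda_{4k+1}/\lambda_{2k}\le3/4$, so $Q\mathbf P=O(\Delta)$. Since $W^2\widehat\Sigma=I-Q$,
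$$S^{1/2}(WB-\Sigma^{-1/2})\mathbf P=-(S^{1/2}Q)(Q\mathbf P)(\Sigma^{-1/2}\mathbf P)+S^{1/2}W^2(\Sigma-\widehat\Sigma)\Sigma^{-1/2}\mathbf P=O(\Delta).$$
Multiplying on the left by the contractions $\Sigma^{1/2}S^{-1/2}$ and $\sqrt{\lambda_k}S^{-1/2}$ completes (10). ∎

Thus, when $\Delta\le\gamma_2$, we have $\|B\|_\infty\le2$ and $b_1,\dots,b_{2k}$ are orthonormal up to $O(\Delta)$. For a unit vector $u\in V$ let $e_j(u)=\min_\pm\|u\mp b_j\|$. By (10), for $j\le2k$,
$$B^*u=\pm\varphi_j+O(e_j(u)+\Delta),\qquad\sqrt{\lambda_k}\,Wu=\pm\sqrt{\lambda_k/\lambda_j}\,\varphi_j+O(e_j(u)+\Delta).\tag{11}$$
With (9) this gives, for $k/4<j\le2k$,
$$\ell\big(Wu/\|Wu\|,\varphi_j\big)\le C\,(e_j(u)+\Delta)^2.\tag{12}$$

The next lemma measures what PCA knows about $\varphi_j$, also when $j\gg\sqrt n$.

**Lemma 12** *Let $1\le w\le j\le n$ and $\widehat\Pi_{j,w}=\sum_{|i-j|<w}\widehat\pi_i$. With probability at least $1-n^{-2}$,*
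$$\|(I-\widehat\Pi_{j,w})\varphi_j\|^2\le C\,\frac{j^2\log n}{wn}.$$

**Proof of Lemma 12:** We may assume that $x=j^2\log n/(wn)$ is smaller than a suitable constant. Set $y=w\lambda_j/j$, $\Omega=|\Sigma-\lambda_jI|+yI$ and $\Delta'=\|\Omega^{-1/2}(\widehat\Sigma-\Sigma)\Omega^{-1/2}\|_\infty$.

By (8), $\lambda_i/|\lambda_i-\lambda_j|$ is at most $j/|i-j|$ for $i\ne j$, and at most $2\lambda_i/\lambda_j$ for $i>2j$. So the covariance of $\Omega^{-1/2}X$ has trace at most $Cj\log n$. Its norm is at most $j/w$. By (3), $\Delta'\le C\sqrt x\le1/6$ with probability at least $1-n^{-2}$.

The operators $\Sigma\pm\Delta'\Omega$ enclose $\widehat\Sigma$ and are increasing functions of $\Sigma$. Therefore $|\widehat\lambda_i-\lambda_i|\le\Delta'(|\lambda_i-\lambda_j|+y)$. For $|i-j|\ge w$, (8) gives $|\lambda_i-\lambda_j|\ge y/2$, and so $|\widehat\lambda_i-\lambda_j|\ge y/4$.

Let $z=\lambda_j+\iota y$. As $\|\Omega^{1/2}(\Sigma-z)^{-1}\Omega^{1/2}\|_\infty\le\sqrt2$, the Neumann series gives $\|(\widehat\Sigma-z)^{-1}-(\Sigma-z)^{-1}\|_\infty\le3\Delta'/y$. Applied to $\varphi_j$ this reads $\|f(\widehat\Sigma)\varphi_j\|\le3\Delta'/y$, where $f(t)=(t-z)^{-1}-(\lambda_j-z)^{-1}$. Now $|f(t)|=|t-\lambda_j|/(y|t-z|)\ge1/(5y)$ when $|t-\lambda_j|\ge y/4$. Hence $\|(I-\widehat\Pi_{j,w})\varphi_j\|\le15\Delta'$. ∎

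We now describe the final iteration. Turn the whitened fourth part into complex observations $Z_s$. Split one half of them into $t_*=\lceil\log_2(n/k)\rceil$ equal batches, and let the other half be batch $t_*+1$. Given a unit vector $u_0\in V$, let $u_t$ be the normalization of the average over batch $t$ of
$$\operatorname{Re}\big(\langle u_{t-1},Z_s\rangle^{m-1}Z_s\big),$$
with $u_t=u_{t-1}$ if this average is zero. The output is $\widetilde u=u_{t_*+1}$.

**Lemma 13** *Condition on the first three parts and on $u_0$, chosen independently of the fourth part. Suppose that $k\le cn$, $\Delta\le\gamma_2$, $j\le2k$, $|\kappa_j|\ge\kappa/4$ and $e_j(u_0)\le\gamma$. Then $\mathbb E\,e_j(\widetilde u)^2\le C(\Delta^2+k/n)$.*

**Proof of Lemma 13:** Let $\theta=B^*u_{t-1}$ and $d_t=e_j(u_t)$. By (2) the average at step $t$ equals $B\sum_i\kappa_i\theta_i^{m-1}\varphi_i+\xi_t$, where $\xi_t$ is conditionally centered. The variable $\langle u_{t-1},Z\rangle$ and the $4k$ coordinates of $Z$ are sub-Gaussian, so each summand has fourth moment at most $Ck^2$. For a batch of size $N$ it follows that $\mathbb E\|\xi_t\|^4\le C(k/N)^2$.

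Suppose that $d_{t-1}\le\gamma$. By (11), $|\theta_j|\ge1/2$ and $\sum_{i\ne j}\theta_i^2\le C(d_{t-1}+\Delta)^2$. As $m\ge3$, the average is $\kappa_j\theta_j^{m-1}b_j+O(d_{t-1}^2+\Delta)+\xi_t$. By (9),
$$d_t\le C_*\big(d_{t-1}^2+\Delta+\|\xi_t\|\big).\tag{13}$$
This also holds if the average vanishes, because $\|\xi_t\|\ge c$ in that case.

Take $\gamma\le1/(2C_*)$ and $\gamma_2\le\gamma/(4C_*)$. Let $\mathcal G$ be the event that $\|\xi_t\|\le\gamma/(4C_*)$ for all $t\le t_*$. Then $\mathbb P(\mathcal G^c)\le Ct_*(kt_*/n)^2$. On $\mathcal G$, induction gives $d_t\le\gamma$ and $d_t\le d_{t-1}/2+C_*(\Delta+\|\xi_t\|)$ for $t\le t_*$. By Minkowski's inequality and $2^{-t_*}\le k/n$,
$$\mathbb E\,d_{t_*}^4\mathbf 1_{\mathcal G}\le C\big(\Delta^4+(kt_*/n)^2\big).$$
One more use of (13), on the large batch, yields $\mathbb Ed_{t_*+1}^2\le C(\Delta^2+k/n+t_*^3k^2/n^2)$. Finally $t_*^3k/n\le C$. ∎

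**Proof of Theorem 3:** Start the iteration at $u_0=\widehat\varphi_k$ and set $\widetilde\varphi_k=W\widetilde u/\|W\widetilde u\|$. Since $W$ commutes with the $\widehat\pi_i$, we have for $k/2\le j\le k$, when $\Delta\le\gamma_2$,
$$\|(I-\widehat\Pi_{j,w})b_j\|\le C\|(I-\widehat\Pi_{j,w})\varphi_j\|.\tag{14}$$
Apply Lemma 12 with $j=k$ and $w=1$. If $k^2\log n\le cn$, then $\Delta\le\gamma_2$ and $e_k(u_0)\le\gamma$ outside an event of probability at most $C/n$. Lemmas 11 and 13 and (12) give the result. ∎

**Proof of Corollary 4:** As $\widetilde{\mathbf P}_k$ has rank at most $k$,
$$\|\widetilde{\mathbf P}_k-\mathbf P_k\|_2^2\le2\sum_{j\le k}\|(I-\widetilde{\mathbf P}_k)\varphi_j\|^2\le2\sum_{j\le k}\ell(\widetilde\varphi_j,\varphi_j).\qquad∎$$

### 4.2 Proof of Theorem 7

Beyond $\sqrt n$ the empirical eigenvectors are no longer usable as starting points. We first show how to recognize a good starting point, and then how to find one.

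Form complex observations $Z_s$ from the whitened third part. For a unit vector $u\in V$ and a large constant $K_0$, let $\widehat T(u)$ be the average of
$$\operatorname{Re}\big(\langle u,Z_s\rangle^{m-2}\,\mathbf 1_{\{|\langle u,Z_s\rangle|\le K_0\}}\,Z_s\otimes Z_s\big),$$
and let $t(u)=\langle\widehat T(u)u,u\rangle$. We *accept* $u$ if
$$|t(u)|\ge\frac\kappa2,\qquad\|\widehat T(u)-t(u)\,u\otimes u\|_\infty\le\gamma_1,\qquad\frac{3}{4\widehat\lambda_{\lceil k/2\rceil}}\le\|Wu\|^2\le\frac3{2\widehat\lambda_k}.\tag{15}$$

**Lemma 14** *Let $\mathcal L$ be a finite list of unit vectors of $V$, chosen independently of the third part. Condition on $\mathcal L$ and on the first part, and suppose that $\Delta\le\gamma_2$. With probability at least $1-2|\mathcal L|\,9^{4k}e^{-cn}$, the following holds for all $u\in\mathcal L$.*

*(i) If $u$ is within $\gamma_2$ of $\pm b_j/\|b_j\|$, with $k/2\le j\le k$ and $|\kappa_j|\ge\kappa$, then $u$ is accepted.*

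*(ii) If $u$ is accepted, then $e_j(u)\le\gamma$ for some $j\in(k/4,2k]$ with $|\kappa_j|\ge\kappa/4$.*

**Proof of Lemma 14:** Let $\theta=B^*u$ and $\Theta=\sum_i\kappa_i\theta_i^{m-2}\pi_i$. Without truncation, $\widehat T(u)$ would have mean $B\Theta B^*$ by (2). For a unit vector $v\in V$, truncation changes the mean of $\langle\widehat T(u)v,v\rangle$ by at most
$$K_0^{-1}\,\mathbb E|\langle u,Z\rangle|^{m-1}|\langle v,Z\rangle|^2\le C/K_0\le\gamma_2/2.$$
The summands of $\langle\widehat T(u)v,v\rangle$ are sub-exponential. Apply Bernstein's inequality on a $1/4$-net of the sphere of $V$ with at most $9^{4k}$ points. With the stated probability, $\|\widehat T(u)-B\Theta B^*\|_\infty\le\gamma_2$ for all $u\in\mathcal L$.

In case (i), (11) gives $\widehat T(u)=\pm\kappa_j\,u\otimes u+O(\gamma_2)$ and $\lambda_j\|Wu\|^2=1+O(\gamma_2)$. So (15) holds.

Now let $u$ be accepted. By (10), $\|\theta\|=1+O(\Delta)$. Since $\theta=\Sigma^{1/2}Wu$, we have $\sum_i\theta_i^2/\lambda_i=\|Wu\|^2\le1.6/\lambda_k$. As $\lambda_{2k}\le\lambda_k/2$, it follows that $\|(I-\mathbf P)\theta\|^2\le0.8$, and so $\|\mathbf P\theta\|\ge0.4$.

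Multiply the relation $B\Theta B^*=t(u)\,u\otimes u+O(\gamma_1)$ by $\mathbf PB^*$ on the left and by $B$ on the right. Use $\mathbf PB^*B=\mathbf P+O(\Delta)$ twice, together with $\mathbf P\Theta=\Theta\mathbf P$. This gives
$$\Theta\mathbf P=t(u)\,(\mathbf P\theta)\otimes\theta+O(\gamma_1).$$
Hence $\|\Theta\mathbf P\|_\infty\ge\kappa/6$, that is, $|\kappa_j\theta_j^{m-2}|\ge\kappa/6$ for some $j\le2k$. Applying the adjoint relation to $\varphi_j$ gives $\kappa_j\theta_j^{m-2}\varphi_j=t(u)\theta_j\,\theta+O(\gamma_1)$. By (9), $\theta=\pm\varphi_j+O(\gamma_1)$.

Therefore $u=B\theta+O(\Delta)=\pm b_j+O(\gamma_1)$ and $t(u)=\pm\kappa_j+O(\gamma_1)$. This proves $e_j(u)\le\gamma$ and $|\kappa_j|\ge\kappa/4$. Finally, (11) and the lower bound on $\|Wu\|$ in (15) give $\lambda_j<2\lambda_{\lceil k/2\rceil}$. By (8), $j>k/4$. ∎

**Proof of Theorem 7(a):** Let $\mathcal L$ be a $\gamma_2$-net of the unit sphere of $V$ with at most $(3/\gamma_2)^{4k}$ points. Among the accepted vectors, select greedily a maximal set with pairwise inner products at most $1/2$ in absolute value. Keep at most $2k$ of them. Run the final iteration from each, and put the vectors $W\widetilde u/\|W\widetilde u\|$ in $\mathcal D_k$.

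Let $\mathcal A$ be the event that $\Delta\le\gamma_2$ and that the conclusions of Lemma 14 hold. For $k\le cn$ it has probability at least $1-C/n$. On $\mathcal A$ the vectors $b_1,\dots,b_{2k}$ are nearly orthonormal. So the selection keeps exactly one vector for each index $j$ arising in (ii), and by (i) every required index arises. Let $\mathcal J$ be the set of these indices. Neither $\mathcal A$ nor $\mathcal J$ depends on the fourth part. Lemmas 11 and 13 and (12) give the risk bound. ∎

For part (b) we replace the net by a list of polynomial size. Let $A:\mathbf H\to\mathbb R^p$ satisfy $\|A\|_\infty\le2$, and put $a_i=A\varphi_i$ and $T=\sum_i\kappa_ia_i^{\otimes m}$.

**Lemma 15** *Let $\widehat T$ be the average of $\operatorname{Re}Z^{\otimes m}$ over $N$ complex observations $Z=\sum_i\zeta_ia_i$. For every real tensor $M$ of order $m$, $\mathbb E\langle\widehat T-T,M\rangle^2\le C\|M\|_2^2/N$.*

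**Proof of Lemma 15:** By approximation we may assume that finitely many $a_i$ are nonzero. Write $\langle Z^{\otimes m},M\rangle=\sum_{|\nu|=m}c_\nu\zeta^\nu$. Then $\sum c_\nu^2\le m!\,\|(A^*)^{\otimes m}M\|_2^2\le C\|M\|_2^2$.

Distinct monomials $\zeta^\nu$ and $\zeta^\mu$ are uncorrelated. Indeed, if both are pure $m$-th powers, they are independent. Otherwise one of them is centered and $\nu_i\not\equiv\mu_i\pmod m$ for some $i$. Invariance under $\zeta_i\mapsto\omega\zeta_i$ then gives $\mathbb E\zeta^\nu\overline{\zeta^\mu}=0$. Each monomial has variance at most $C$, and (2) concludes. ∎

**Lemma 16** *Let $p\le n^{2/m-\epsilon}$ and $\delta=(\log n)^{-1/2}$. Suppose that $|\kappa_j|\ge\kappa$ and that a unit vector $a$ satisfies $a_j=a+O(\delta)$ and $A^*a=\varphi_j+O(\delta)$. From $\lfloor n/4\rfloor$ copies of $\sum_i\eta_ia_i$ one can compute in time $n^C$ a list of unit vectors which, with probability at least $1-2n^{-2}$, contains one within $\gamma_2/2$ of $\pm a$.*

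**Proof of Lemma 16:** Let $q=\lceil1/\epsilon\rceil$. We perform $\lceil2\log_2n\rceil$ independent runs, each using $2q$ independent batches of size of order $n/\log n$. For one batch, Lemma 15 reads $\mathbb E\langle\widehat T-T,M\rangle^2\le v\|M\|_2^2$ with $v=C\log n/n$. For large $n$,
$$\varrho:=vp+v^2p^m\le n^{-\epsilon}.$$

*Step 1: a linear map on matrices.* For $e\in\{1,\dots,p\}^{m-2}$, let $T_e$ be the symmetric $p\times p$ slice of $T$ obtained by fixing $m-2$ indices. Given two independent batches, define for $p\times p$ matrices $G$
$$\mathcal M(G)=\sum_eT_eGT_e,\qquad\widehat{\mathcal M}(G)=\sum_e\widehat T_eG\widehat T'_e.$$
Both maps are self-adjoint for the Hilbert–Schmidt inner product. With $\Gamma_{il}=\kappa_i\kappa_l\langle a_i,a_l\rangle^{m-2}$,
$$\mathcal M(G)=\sum_{i,l}\Gamma_{il}\langle a_i,Ga_l\rangle\,a_i\otimes a_l,\qquad\sum_i\Gamma_{il}^2\le C\|A^*a_l\|^2\le C.\tag{16}$$
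So $\mathcal M$ multiplies $A^*GA$ entrywise by a bounded array and then conjugates by $A$. Hence $\|\mathcal M(G)\|_2\le C\|G\|_2$, and $\|\mathcal M(a\otimes a)-\kappa_j^2\,a\otimes a\|_2\le C\delta$. Moreover,
$$\sum_e\|T_ex\|^2=\Big\|A^{\otimes(m-1)}\sum_i\kappa_i\langle a_i,x\rangle\varphi_i^{\otimes(m-1)}\Big\|_2^2\le C\|x\|^2.\tag{17}$$

Let $\Xi=\widehat T-T$, $\Xi'=\widehat T'-T$ and $\mathcal N=\widehat{\mathcal M}-\mathcal M$, so that
$$\mathcal N(G)=\sum_e\Xi_eGT_e+\sum_eT_eG\Xi'_e+\sum_e\Xi_eG\Xi'_e.$$
Take fixed vectors $x_e$, fixed matrices $M_e$ and a unit vector $x$. Lemma 15, applied to each coordinate, gives
$$\mathbb E\Big\|\sum_e\Xi_ex_e\Big\|^2\le vp\sum_e\|x_e\|^2,\qquad\mathbb E\Big\|\sum_eM_e\Xi'_ex\Big\|^2\le v\sum_e\|M_e\|_2^2.$$
In particular $\mathbb E\|G\Xi'_ex\|^2\le v\|G\|_2^2$ for each $e$. We apply these bounds to the three sums, conditioning on $\Xi'$ in the third. With (17) we obtain
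$$\mathbb E\|\mathcal N(G)x\|^2\le Cvp\sum_e\|GT_ex\|^2+C(v+v^2p^{m-1})\|G\|_2^2.\tag{18}$$
Summing over an orthonormal basis of vectors $x$,
$$\mathbb E\|\mathcal N(G)\|_2^2\le C\varrho\|G\|_2^2,\qquad\text{and so}\qquad\mathbb E\|\widehat{\mathcal M}(G)\|_2^2\le C\|G\|_2^2.\tag{19}$$

*Step 2: iterating the map.* Let $\Phi=\widehat{\mathcal M}_q\cdots\widehat{\mathcal M}_1$ be a product of independent copies. By (19) and a telescoping sum,
$$\mathbb E\|\Phi(a\otimes a)-\kappa_j^{2q}a\otimes a\|_2^2\le C(\varrho+\delta^2)\le C\delta^2.\tag{20}$$
Let $G_0$ have independent standard Gaussian entries. Set $G_s=\widehat{\mathcal M}_s(G_{s-1})$ and $r_s=\sup_{\|x\|=1}\mathbb E\|G_sx\|^2$, so that $r_0=p$. Self-adjointness and (19) give, for $s\le q$ and a fixed matrix $M$,
$$\mathbb E\langle G_s,M\rangle^2=\mathbb E\|\widehat{\mathcal M}_1\cdots\widehat{\mathcal M}_s(M)\|_2^2\le C\|M\|_2^2.$$
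By (16) it follows that
$$\mathbb E\|\mathcal M(G_s)x\|^2\le4\sum_i\mathbb E\Big\langle G_s,\ a_i\otimes\sum_l\Gamma_{il}\langle a_l,x\rangle a_l\Big\rangle^2\le C\sum_{i,l}\Gamma_{il}^2\langle a_l,x\rangle^2\le C.$$
Combining this with (17), (18) and $\mathbb E\|G_s\|_2^2\le pr_s$, we get $r_{s+1}\le C+C\varrho r_s$. Since $p\varrho^q\le1$, we conclude that $r_q\le C$. The same bound holds for $G_q^*$, which has the law of $G_q$.

*Step 3: rounding.* Define
$$R=\mathbb E\big[G_qG_q^*+G_q^*G_q\mid\Phi\big].$$
This matrix is computed by applying $\Phi$ to the $p^2$ elementary matrices. By Step 2 and Markov's inequality, with probability at least $1/2$,
$$\langle Ra,a\rangle\le C,\qquad\Phi(a\otimes a)=\kappa_j^{2q}a\otimes a+O(\delta).$$
Call such a run good, and fix one. For a large constant $\tau$, let $J$ be the spectral projector of $R$ on $[0,\tau]$. Then $\|a-Ja\|^2\le C/\tau$.

Draw a standard Gaussian matrix $G$ and write $G=g\,a\otimes a+G'$, where $g=\langle Ga,a\rangle$ is independent of $G'$. Both variance matrices of the Gaussian series $J\Phi(G')J$ are bounded by $JRJ\preceq\tau I$. By (4), its norm is at most $\sqrt{2\tau\log n}$ with probability at least $1/2$. Independently, $g\ge\tau\sqrt{\log n}$ with probability at least $n^{-\tau^2}$. When both events occur,
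$$g^{-1}J\Phi(G)J=\kappa_j^{2q}\,a\otimes a+O(\delta+\tau^{-1/2})$$
in operator norm. A leading left singular vector of $J\Phi(G)J$ is then $\pm a+O(\delta+\tau^{-1/2})$. This error is below $\gamma_2/2$ for large $\tau$ and $n$.

In each run we list these singular vectors for $\lceil n^{\tau^2+1}\rceil$ independent draws of $G$. The probability that no run is good is at most $n^{-2}$. A good run fails with probability at most $e^{-n/2}$. ∎

**Proof of Theorem 7(b):** Let $w=\lceil k^2\log^2n/n\rceil$ and $p=2w-1$. For large $n$ we have $w\le\lceil k/2\rceil$ and $p\le n^{2/m-\epsilon}$. Use (3), Lemma 12 and (14). Outside an event of probability at most $C/n$, we have $\Delta\le\delta\le\gamma_2$ and $\widehat\Pi_{j,w}b_j=b_j+O(\delta)$ for all $j\in[k/2,k]$.

For each such $j$ let $A=\widehat\Pi_{j,w}B$. It takes values in a $p$-dimensional subspace of $V$, and $\widehat\Pi_{j,w}WX=\sum_i\eta_ia_i$. By (10), $a=a_j/\|a_j\|$ satisfies $a_j=a+O(\delta)$ and $A^*a=B^*a=\varphi_j+O(\delta)$.

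Run the procedure of Lemma 16 on the second part of the sample for every $j\in[k/2,k]$, and let $\mathcal L$ be the union of the lists. With probability at least $1-C/n$, it contains a vector within $\gamma_2$ of $\pm b_j/\|b_j\|$ for every such $j$ with $|\kappa_j|\ge\kappa$. Add this requirement to $\mathcal A$. The proof of (a) now applies to $\mathcal L$, and every step takes polynomial time. ∎

### 4.3 Derivation of the lower bounds

**Proof of Proposition 2:** Let $\eta$ be a finite vector of scores and $M$ a matrix of determinant one. Integration by parts gives $\mathbb EU'(\eta_i)\eta_l=\mathbf 1_{\{i=l\}}$. By Taylor's formula,
$$\mathrm{KL}\big(\text{law of }M\eta,\ \text{law of }\eta\big)=\sum_i\mathbb E\big[U((M\eta)_i)-U(\eta_i)\big]\le\operatorname{tr}(M-I)+C\|M-I\|_2^2.\tag{21}$$

Fix a reference basis. Let $h$ be uniform in the ball of radius $r=\frac12\sqrt{k/n}$ of the span of $\varphi_{k+1},\dots,\varphi_{2k}$. Let $R_h$ be the plane rotation sending $\varphi_k$ to $v_h=\sqrt{1-\|h\|^2}\,\varphi_k+h$, and sample from the basis $(R_h\varphi_j)$. Apply (21) to $M=\Sigma^{-1/2}R_h\Sigma^{1/2}$ on the coordinates $k,\dots,2k$. Here $\operatorname{tr}(M-I)\le0$ and $\|M-I\|_2^2\le Cr^2$.

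Let $P$ be the joint law of $h$ and the sample. Let $Q$ be the law under which the sample comes from the reference basis, independently of $h$. Then $\mathrm{KL}(P,Q)\le Cnr^2\le Ck$.

If $\ell(\psi,v_h)\le s^2$ and $\ell(\psi,v_{h'})\le s^2$, then $\ell(v_h,v_{h'})\le4s^2$. As $\langle v_h,v_{h'}\rangle>0$, this implies $\|h-h'\|\le3s$. The event $\mathcal E=\{\ell(\mathcal D,v_h)\le s^2\}$ thus satisfies $Q(\mathcal E)\le2k(3s/r)^k\le(6s/r)^k$. For $s$ a small multiple of $r$, (6) gives $P(\mathcal E)\le1/2$. This proves the bound $ck/n$ in both statements.

Now exchange $\varphi_k$ and $\varphi_{k+1}$. Since the scores have the same law, this corresponds to $M=\operatorname{diag}(t,1/t)$ with $t^2=\lambda_{k+1}/\lambda_k$. By (8) and (21), the divergence between the two sample laws is at most $Cn/k^2$. Any test between them has a maximal error probability of at least $e^{-Cn/k^2}/4$ (Tsybakov (2009), Theorem 2.2). The two targets are orthogonal, which gives the exponential term. ∎

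The two remaining results use one family of bases. Normalize $\lambda_k=1$ and let $1\le w\le k/2$. Set
$$\vartheta=w/k,\qquad\chi=\log(2w)/w,\qquad\mathbf H_0=\operatorname{span}\{\varphi_i:|i-k|\le w\}.$$
We perturb $\Sigma$ by a small operator of rank two so that $\varphi_k$ is spread over many eigenvectors. The same matrix describes a level coupled to a quasi-continuum in Bixon and Jortner (1968). For a small constant $c_1$ let
$$\phi=\frac{\sqrt{c_1/\chi}}{k}\sum_{0<|i-k|\le w}\varphi_i,\qquad\Sigma_0=\Sigma+\varphi_k\otimes\phi+\phi\otimes\varphi_k.$$

**Lemma 17** *On $\mathbf H_0$ we have $cI\preceq\Sigma_0\preceq CI$. The vectors*
$$x_0=\varphi_k,\qquad x_1=\Sigma_0^{-1/2}\varphi_k,\qquad x_2=\vartheta^{-1}\Sigma_0^{-1/2}\phi$$
*have norm at most $C$. Their coordinates in an orthonormal eigenbasis $(e_\mu)$ of $\Sigma_0$ on $\mathbf H_0$ are at most $C\sqrt\chi$ in absolute value.*

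**Proof of Lemma 17:** By (8), the $\lambda_i$ with $|i-k|\le w$ lie in $[c,C]$, and their consecutive gaps lie in $[c/k,C/k]$. Since $\|\phi\|\le C\sqrt{c_1}\,\vartheta$, the first claim follows, and every eigenvalue $\mu$ of $\Sigma_0$ on $\mathbf H_0$ satisfies $|\mu-1|\le C\vartheta$.

Solving the eigenvector equation shows that these eigenvalues are the $2w+1$ roots of the first equation below, and that
$$\mu-1=\frac{c_1}{\chi k^2}\sum_{0<|i-k|\le w}\frac1{\mu-\lambda_i},\qquad\langle e_\mu,\varphi_k\rangle^{-2}=1+\frac{c_1}{\chi k^2}\sum_{0<|i-k|\le w}\frac1{(\mu-\lambda_i)^2}.$$
Suppose that $\mu$ is at distance at least $1/k$ from $[\lambda_{k+w},\lambda_{k-w}]$. The left side of the first equation then has modulus at least $cw/k$, and the right side at most $Cc_1w/k$. This is impossible for small $c_1$. So every root is within $C/k$ of a pole, and the second equation gives $\langle e_\mu,\varphi_k\rangle^2\le C\chi$.

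Finally $\phi=(\Sigma_0-I)\varphi_k$. Hence the coordinates of $x_1$ and $x_2$ are at most $C$ times those of $x_0$ in absolute value. ∎

For $\sigma\in\{-1,1\}^{2w+1}$, let $R_\sigma$ map $e_\mu$ to $\sigma_\mu e_\mu$ and be the identity on $\mathbf H_0^\perp$. Our family consists of the bases $(R_\sigma\varphi_j)_j$. All its members have the prescribed spectrum, and $R_\sigma$ commutes with $\Sigma_0$.

Let $Y$ be the projection of $X$ on $\mathbf H_0$, multiplied by $\Sigma_0^{-1/2}$. For the basis indexed by $\sigma$, its covariance is
$$I-\vartheta R_\sigma(x_1\otimes x_2+x_2\otimes x_1)R_\sigma.\tag{22}$$
The projection of $X$ on $\mathbf H_0^\perp$ is independent of $Y$, and its law does not depend on $\sigma$. We write $P$ for the joint law of a uniform $\sigma$ and the sample.

**Proof of Proposition 6:** We may assume $n\ge4$. Take $w=\lfloor k/\sqrt n\rfloor$. Under $Q$, let the sample be Gaussian with covariance $\Sigma_0$ and independent of $\sigma$. The covariance (22) is bounded below and is within $C\vartheta$ of $I$ in Hilbert–Schmidt norm. So $\mathrm{KL}(P,Q)\le Cn\vartheta^2\le C$.

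For a fixed unit vector $\psi$, Lemma 17 shows that $\langle\psi,R_\sigma\varphi_k\rangle$ is a Rademacher sum of variance at most $C_1\chi$. Hence $\mathbb E\exp\big(\langle\psi,R_\sigma\varphi_k\rangle^2/(4C_1\chi)\big)\le\sqrt2$. By (6),
$$\mathbb E_P\max_{\psi\in\mathcal D}\langle\psi,R_\sigma\varphi_k\rangle^2\le4C_1\chi\big(C+\log(2\sqrt2\,n)\big)\le C\,\frac{\sqrt n\log^2n}{k}.\qquad∎$$

**Proof of Theorem 9:** Let $\Lambda=k/n^{1/2+1/m}$, so that $w=\lfloor\Lambda n^{2/m}\rfloor$. The assumption forces $\Lambda$ and $n$ to be large, so $1\le w\le k/2$. We have
$$n\vartheta^2\chi\le\frac{\log n}\Lambda,\qquad n^{2/m}\chi\le\frac{2\log n}\Lambda.\tag{23}$$
By Jensen's inequality we may integrate $F$ over the components in $\mathbf H_0^\perp$. So assume that $F$ is a polynomial in $Y_1,\dots,Y_n$. Let $Q$ now denote the standard Gaussian law on $\mathbf H_0^n$.

*Step 1: Hermite coefficients.* Let $(H_\nu)$ be the orthonormal Hermite polynomials for $Q$. Write $\mathbb E_\sigma$ for the expectation when the basis is indexed by $\sigma$, and put $L_{\sigma,l}=\sum_{|\nu|=l}(\mathbb E_\sigma H_\nu)H_\nu$. For every polynomial $f$,
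$$\mathbb E_\sigma f=\sum_{l\le\deg f}\mathbb E_Q[fL_{\sigma,l}].\tag{24}$$
The numbers $\mathbb E_\sigma H_\nu$ are the coefficients of $s^\nu/\sqrt{\nu!}$ in the product of $n$ copies of the generating function
$$\mathbb E_\sigma e^{\langle s,Y\rangle-\|s\|^2/2}=h\big(\langle s,R_\sigma x_1\rangle\big)\exp\big(-\vartheta\langle s,R_\sigma x_1\rangle\langle s,R_\sigma x_2\rangle\big),$$
each copy having its own variable $s$. Here $h(t)=\mathbb Ee^{t\eta_k-t^2/2}=\sum_rh_rt^r$. The formula follows from (22), because $\eta_k$ is the only non-Gaussian score in $Y$.

By assumption $h_r=0$ for $0<r<m$. Also $r!\,h_r=\mathbb E(\eta_k+\iota g)^r$ for an independent standard Gaussian variable $g$, so (7) gives $|h_r|\le C^r/\sqrt{r!}$. Let $f_r$ be the coefficient of $t^r$ in $e^{\vartheta t^2}\sum_r|h_r|t^r$. Then $f_0=1$, $f_1=0$, $f_r\le\vartheta$ for $2\le r<m$, and $r!f_r^2\le C^r$ for all $r$. Thus
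$$\Psi(t):=\sum_rr!\,f_r^2\,t^r\le1+C\vartheta^2t^2+Ct^m,\qquad0\le t\le c.\tag{25}$$

Consider the inner product for which the monomials $s^\nu/\sqrt{\nu!}$ are orthonormal. It factorizes over disjoint sets of variables. The inner product of $\prod_{i\le r}\langle s,u_i\rangle$ and $\prod_{i\le r}\langle s,u_i'\rangle$ is the permanent of the matrix $(\langle u_i,u'_{i'}\rangle)$, a sum of $r!$ products. Let $\Psi_{n,l}$ be the coefficient of $t^l$ in $\Psi(t)^n$. It follows that
$$\big|\mathbb E_Q[L_{\sigma,l}L_{\sigma',l}]\big|\le\Psi_{n,l}\,\rho^l,\qquad\rho=\max_{0\le i,i'\le2}|\langle R_\sigma x_i,R_{\sigma'}x_{i'}\rangle|.\tag{26}$$
Let $\sigma,\sigma'$ be independent and uniform. By Lemma 17, each inner product in $\rho$ is a Rademacher sum of variance at most $C\chi$. Khintchine's inequality gives $\mathbb E\rho^l\le t_0^l$ for $l\le2D+2$, where $t_0=C\sqrt{D\chi}$. By (23) and (25), if the constant in the theorem is small enough,
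$$\Psi(2Dt_0)^n\le\exp\Big(C\frac{D^3\log n}\Lambda+C\Big(\frac{D^3\log n}\Lambda\Big)^{m/2}\Big)\le1+\frac1{4e^4}.\tag{27}$$

*Step 2: comparison of $L^2(P)$ and $L^2(Q)$.* Let $L_l$ be the average of $L_{\sigma,l}$ over $\sigma$. By (26), $\|L_l\|_{L^2(Q)}^2\le\Psi_{n,l}t_0^l$ for $l\le2D$. Let $f$ be a real polynomial of degree at most $D$. We apply (24) to $f^2$, then Hölder's inequality and (5), as in the level-$d$ inequalities of O'Donnell (2014):
$$|\mathbb E_Pf^2-\mathbb E_Qf^2|\le\sum_{l=1}^{2D}\|L_l\|_{L^{D+1}(Q)}\|f\|^2_{L^{2+2/D}(Q)}\le e^2\,\mathbb E_Qf^2\sum_{l=1}^{2D}D^{l/2}\|L_l\|_{L^2(Q)}.$$
By the Cauchy–Schwarz inequality with weights $2^{-l}$, the last sum is at most $(\Psi(2Dt_0)^n-1)^{1/2}$. By (27) this is at most $1/(2e^2)$. So $\mathbb E_Qf^2\le2\mathbb E_Pf^2$. Summing over coordinates gives $\mathbb E_Q\|F\|_2^2\le2\mathbb E_P\|F\|_2^2$.

*Step 3: correlation with the target.* Let $\pi_\sigma=R_\sigma x_0\otimes R_\sigma x_0$, and let $K$ be the average of $\sum_{l\le D}L_{\sigma,l}\pi_\sigma$ over $\sigma$. By (24), $\mathbb E_P\langle F,\pi_\sigma\rangle=\mathbb E_Q\langle F,K\rangle$. Since $0\le\langle\pi_\sigma,\pi_{\sigma'}\rangle\le\rho^2$, (26) and (27) give
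$$\mathbb E_Q\|K\|_2^2\le\sum_{l\le D}\Psi_{n,l}\,\mathbb E\rho^{l+2}\le t_0^2\,\Psi(t_0)^n\le2t_0^2.$$
Put $y^2=\mathbb E_P\|F\|_2^2$ with $y\ge0$. By Step 2, $\mathbb E_P\langle F,\pi_\sigma\rangle\le2t_0y$. Therefore
$$\mathbb E_P\|F-\pi_\sigma\|_2^2\ge y^2-4t_0y+1\ge1-4t_0^2.$$
By (23) and the assumption on $D$, $t_0^2\le CD\chi\le Cn^{-2/m}$. ∎
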